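# Convergence to the Truth about Hidden Causes: Learning Confounding Almost Everywhere for Mechanisms of Comparable Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal inference from observational data usually rests on a premise about the unobserved, such as "there is no hidden common cause". That premise is widely held to be untestable. This paper shows that, in a nonparametric class of models, its truth value can be learned with almost everywhere convergence, a standard introduced by Lin. The data are IID. The models have finitely many variables in $[0,1]$, positive densities, and conditional distribution functions in Hölder classes of unknown finite orders above 2. The order must drop by less than one along each arrow leaving an observed variable. "Almost everywhere" means outside a set of mechanisms that is both nowhere dense in the Hölder norm and shy. There are two main results. (i) If hidden variables have no parents, one method learns the entire causal diagram almost everywhere, including which pairs share a hidden cause. So every effect that the do-calculus identifies *given* the diagram can be estimated *without* it. (ii) However the hidden variables are arranged, one can learn almost everywhere whether given pre-treatment covariates remove all confounding. No faithfulness condition, instrument, or parametric form is assumed. The guarantees are only asymptotic. The bound of one is sharp, the results fail for infinitely smooth mechanisms, and neither everywhere convergence nor stable convergence can be added.

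**Keywords:** Causal Discovery, Confounding, Learning Theory, Convergence, Topology, Prevalence.

## 1 Introduction

The problem of induction is hardest when the conclusion concerns something that will never be observed. Lin (2022) treats one such case, the raven that stays out of sight forever. He also lists, as a separate subproblem, the inference of causal structure from observational data. This paper concerns the place where the two meet: the common cause that stays out of sight forever. The inference at stake is this:

> (Causal Induction) The outcome varies with the treatment among units that agree on the recorded covariates; so intervening on the treatment would change the outcome in just that way.

The inference has its own Cartesian scenario, in which an unrecorded variable produces the same association. No statistical test can exclude every such scenario (Pearl 2009, sec. 6.2). Theorists of causal inference have responded in three ways.

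Some take the causal diagram, hidden common causes included, as an input. They have a complete theory of the effects that can then be computed.[1] The diagram has to come from elsewhere.

Some learn the diagram from conditional independences. Lin and Zhang (2020) justify this practice by almost everywhere convergence, for categorical variables with none hidden. Boeken, Forré, and Mooij (2026) obtain consistency on a dense open set in nonparametric classes, with hidden variables allowed. But the target is a Markov equivalence class. For two dependent variables it leaves open whether the first causes the second, the second causes the first, or a third causes both.

Some get past Markov equivalence by restricting the form of the mechanisms, for example to linear equations or additive noise.[2]

This paper follows Lin's advice to keep a hard question and ask which mode of convergence it admits. The proposal has four parts.

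1. (Models) Let mechanisms be arbitrary, apart from positive densities and finite, comparable orders of smoothness. Any positive smooth density is then compatible with any causal order.
2. (Standard) Require convergence to the truth for almost all mechanisms on each causal graph, in both a topological and a measure-theoretic sense.
3. (Observation) A density is one derivative rougher than the mechanism that produces it. The response of an average to an intervention does not lose that derivative.
4. (Result) This gap reveals confounding and the direction of causation. If hidden variables have no parents, it reveals the whole diagram.

The thought that causal conditionals should be smoother than anticausal ones is not new, nor is the thought that irregularities in a regression can betray confounding.[3] The contribution is to prove that, in these models, almost every mechanism supplies the needed irregularities, and that they locate the hidden causes.

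Two limitations should be stated now. First, "almost everywhere" refers to a space of mechanisms, whose topology is finer than Lin's empirical topology. Appendix B.1 shows that this choice matters.[4] Second, the methods need enormous samples. They show what is achievable and are not practical proposals.

Roadmap: Section 2 sketches the results, sections 3 and 4 give definitions, and sections 5 and 6 state the theorems. Appendix A contains the proofs. Appendix B examines the assumptions.

[1] See Tian and Pearl (2002), Shpitser and Pearl (2006), and Huang and Valtorta (2006).

[2] See Hoyer et al. (2008, 2009), and Janzing and Schölkopf (2018) for the detection of confounding in linear models.

[3] For the first, see Janzing, Sun, and Schölkopf (2009). For the second, see Caetano (2015), who tests exogeneity at a known bunching point. Zhang (2026) notes that prescribed Lipschitz bounds on treatment response and selection have testable implications.

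[4] Compare Ibeling and Icard (2021), who obtain negative results for unrestricted structural models in weak topologies.

## 2 Sketch of Main Results

Suppose for this sketch that every conditional distribution function has $r$ derivatives. The density of a variable $u$ then has $r-1$ derivatives, and typically no more. But a smooth average of later variables responds to an intervention on $u$ with $r$ derivatives. So, once the later variables are averaged, the finest ripples along the $u$-axis belong to $u$'s own mechanism. Their amplitudes are functions of $u$'s parents, observed or hidden. This gives three signatures.

| Causal fact | Typical signature |
|---|---|
| $u$ is a parent of $v$ | The ripples of $v$ change rapidly with the value of $u$. |
| The effect of $u$ on $v$ is confounded | The ripples of $u$ appear in the regression of $v$ on $u$. |
| $u$ and $v$ share a hidden parent | With their observed common parents held fixed, the matrix coupling their ripples is far from low rank. |

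The third signature separates a shared parent from all less direct connections. Those pass through a continuous density, which is approximately of finite rank. The signature is present even when $u$ also causes $v$.

The first main result (theorem 5.3 and corollary 5.4) uses the first and third signatures. For mechanisms of comparable finite smoothness and parentless hidden variables, it recovers the diagram almost everywhere, and with it all identifiable effects. The second (theorem 5.5) shows that the first two signatures work with hidden variables in any arrangement.

These results supply the mathematical premises of an argument in Lin's style.

1. (Normative) An inquirer ought to achieve at least almost everywhere convergence when her problem admits it.
2. (Evaluative) For the problems of section 3, "almost everywhere" is properly understood as in section 4.
3. (Mathematical) Those problems admit almost everywhere convergence.
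4. (Mathematical) No method achieves it if its limiting answer depends only on which conditional independences hold. For the one-arrow graphs $u\to v$ and $v\to u$ yield the same independences on nonempty open sets of mechanisms.
5. So an inquirer tackling those problems ought to draw conclusions that go beyond Markov equivalence.

Premises 1 and 2 are not defended here.

## 3 Preliminaries: Causal Models

Fix a finite set $O$ of at least two **observed** variables. All variables take values in $[0,1]$. For $r=n+\alpha$, with $n$ an integer and $0<\alpha\le1$, let $C^r$ be the Banach space of $n$ times continuously differentiable functions on the unit cube whose $n$-th derivatives are $\alpha$-Hölder.

**Definition 3.1.** A **design** $(G,r)$ consists of a directed acyclic graph $G$ on a finite set $V\supseteq O$ and a real number $r_v>2$ for each $v\in V$. Vertices outside $O$ are **hidden**. The design is

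- **balanced** if $r_w>r_v-1$ for every arrow $v\to w$ with $v\in O$;
- **semi-Markovian** if no hidden vertex has a parent.

A design is balanced, for example, if any two of its orders differ by less than one.

**Definition 3.2.** A **state** of a design is a family $s=(F_v)_{v\in V}$ of **mechanisms** such that:

- $F_v\in C^{r_v}$ depends only on $x_v$ and the parent coordinates $x_{\mathrm{pa}(v)}$;
- $F_v=0$ when $x_v=0$, and $F_v=1$ when $x_v=1$;
- $k_v=\partial F_v/\partial x_v$ is positive on the closed cube.

In state $s$ the variables have joint density $\prod_v k_v$. The data are IID copies of $X_O$. An intervention on $T\subseteq O$ fixes $x_T$ and deletes the factors $k_t$, $t\in T$.

Thus $F_v$ is the conditional distribution function of $X_v$ given its parents. Equivalently, $X_v=f_v(X_{\mathrm{pa}(v)},U_v)$, where the $U_v$ are independent and uniform and $f_v$ is the inverse of $F_v$ in $x_v$.

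A **back-door path** from $u$ to $v$ is a path whose first arrow points into $u$. Blocking is meant in the usual sense of d-separation. The **diagram** of a semi-Markovian design has vertex set $O$, the arrows of $G$ between observed vertices, and an edge $u\leftrightarrow v$ whenever $u$ and $v$ have a hidden common parent.

**Definition 3.3.** There are three problems.

- The **diagram problem** presupposes a balanced semi-Markovian design. It asks for the diagram.
- The **arrow problem** presupposes a balanced design. It asks which arrows of $G$ join observed vertices.
- The **confounding problem** concerns distinct $u,v\in O$ and a set $W\subseteq O\setminus\{u,v\}$. It presupposes a balanced design in which $W$ contains no descendant of $u$. It asks whether $W$ blocks every back-door path from $u$ to $v$.

The inquirer is not told the graph, the number of hidden variables, the orders $r_v$, or any bound on the norms. A positive answer to the confounding problem is Pearl's back-door criterion, which licenses causal induction.

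**Definition 3.4.** A **learning method** maps each finite sample, measurably, to an answer or to suspension of judgment. It **converges to the truth** in a state if, with probability one, all but finitely many of its outputs are the true answer.

## 4 Preliminaries: Topology and Measure

Fix a design. The families satisfying the first two clauses of definition 3.2 form an affine space $\mathbb A$. Its directions form a Banach space $\mathbb B$ with norm $\max_v\|e_v\|_{C^{r_v}}$. The states form an open convex subset $\mathcal S$ of $\mathbb A$.

The classical defense of faithfulness is that its failures have Lebesgue measure zero (Spirtes, Glymour, and Scheines 2000; Meek 1995). In infinite dimensions the standard substitute is the following notion, due to Christensen (1972) and to Hunt, Sauer, and Yorke (1992).

**Definition 4.1.** A Borel set $E\subseteq\mathbb A$ is **shy** if there is a compactly supported Borel probability measure $\mu$ on $\mathbb B$ such that $\mu\{e:s+e\in E\}=0$ for every $s\in\mathbb A$. Subsets of such sets are also called shy.

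Finite unions of shy sets are shy, and in finite dimensions the shy sets are exactly the Lebesgue null sets (Hunt, Sauer, and Yorke 1992).

**Definition 4.2.** A property holds in **almost all** states of a design if the states where it fails form a set that is both nowhere dense and shy. A method converges to the truth **almost everywhere** for a problem if it does so in almost all states of every design that the problem allows.

As in Lin's definition, no hypothesis may be sacrificed wholesale. In particular, the method has to succeed on unconfounded designs as well as confounded ones.

## 5 Mode (I): "Almost Everywhere"

The methods use alternating sums of histogram heights at two scales. For an integer $j\ge3$, put
$$J=2^j,\qquad a=2^{-j},\qquad \ell=8^{-j},\qquad h=2^{-j^2}.$$
The dependence on $j$ is usually left out of the notation.

**Definition 5.1.** The **contrast** with step $\lambda$ and left endpoint $y$ is the function equal to
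$$(-1)^m\,2^{1-2j}\binom{2j-1}{m}\lambda^{-1}\quad\text{on }[y+m\lambda,\;y+(m+1)\lambda),\qquad m=0,\dots,2j-1,$$
and to zero elsewhere. For $i=1,\dots,J$:

- the **fine** contrast $\varphi_i$ has step $h$ and left endpoint $a+2j(i-1)h$;
- the **coarse** contrast $\Phi_i$ has step $\ell$ and left endpoint $a+2j(i-1)\ell$.

All these contrasts are supported in $[a,2a]$, and the absolute value of each is a probability density. For distinct $u,v\in O$ and $W\subseteq O\setminus\{u,v\}$, let $\kappa_W=\prod_{w\in W}h^{-1}\mathbf 1\{X_w\le h\}$. Define
$$b(v)=\mathbb E\,\varphi_1(X_v),\qquad B(v)=\mathbb E\,\Phi_1(X_v),\qquad c(u,v)=\mathbb E[\Phi_1(X_u)\varphi_1(X_v)],$$
$$\Gamma(u,v,W)=\Big(\mathbb E[\varphi_i(X_u)\Phi_l(X_v)\kappa_W]\Big)_{i,l=1}^{J},$$
$$d(u,v,W)=\mathbb E[\varphi_1(X_u)X_v\kappa_W]\;\mathbb E[|\varphi_2(X_u)|\kappa_W]-\mathbb E[|\varphi_2(X_u)|X_v\kappa_W]\;\mathbb E[\varphi_1(X_u)\kappa_W].$$
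For a $J\times J$ matrix $\Gamma$, let $\tau(\Gamma)$ be $1/J$ times the sum of its singular values other than the $J/8$ largest.

**Definition 5.2.** At sample size $n$, take $j=\max(3,\lfloor(\log n)^{1/3}\rfloor)$ and replace expectations by sample means.

- (*Arrow rule*) Accept $u\to v$ iff $|c(u,v)|>j^{-8}|b(v)|$.
- (*Hidden parent rule*) Order $O$ compatibly with the accepted arrows, by a fixed procedure, suspending judgment if they form a cycle. For $u$ before $v$, let $W$ be the set of their accepted common parents. Accept $u\leftrightarrow v$ iff $\tau(\Gamma(u,v,W))>j^{-8}|b(u)B(v)|$.
- (*Back-door rule*) Declare that $W$ leaves a back-door path from $u$ to $v$ unblocked iff $|d(u,v,W)|>j^{-8}|b(u)|$.

Here is the first main result.

**Theorem 5.3.** *For the diagram problem, whose designs are balanced and semi-Markovian, the arrow rule and the hidden parent rule together converge to the truth almost everywhere.*

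Given a diagram and disjoint sets $T,Y\subseteq O$, the ID algorithm either fails or returns a formula for the interventional density $p(x_Y\mid\mathrm{do}(x_T))$. The formula is built from the observed density by finitely many integrations, products, and quotients. The algorithm succeeds exactly when the effect is nonparametrically identifiable from the diagram, and exactly when the do-calculus identifies it (Shpitser and Pearl 2006; Huang and Valtorta 2006). Say in that case that the diagram **identifies** the effect.

**Corollary 5.4.** *There is a single procedure, using only the observational data, with the following property. In almost all states of every balanced semi-Markovian design, with probability one, for all disjoint $T,Y\subseteq O$:*

1. *its verdict on whether the true diagram identifies the effect of $T$ on $Y$ is eventually always correct;*
2. *if the diagram identifies the effect, its estimate of $p(x_Y\mid\mathrm{do}(x_T))$ converges uniformly to the truth.*

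The second main result drops the restriction on hidden variables.

**Theorem 5.5.** *For balanced designs with hidden variables in any arrangement:*

1. *the arrow rule converges to the truth almost everywhere for the arrow problem;*
2. *the back-door rule converges to the truth almost everywhere for every confounding problem.*

The verdict on $u\to v$ uses only the observations of $X_u$ and $X_v$.

## 6 Modes (II) and (III): "Everywhere" and "Stable"

Lin's stable convergence forbids giving up the truth once it has been found. Here is a lenient statistical version.

**Definition 6.1.** A method is **stable at level** $\alpha$ if, in every state, the probability that it outputs the truth at some time and something else at a later time is at most $\alpha$.

**Proposition 6.2.** *For none of the three problems does a method converge to the truth in every state. Nor is any method that converges almost everywhere stable at a level $\alpha<1$.*

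So these problems are harder than Lin's raven problem, where stability and almost everywhere convergence go together.

## 7 Conclusion

Cartesian scenarios of confounding rule out convergence everywhere. For mechanisms of comparable finite smoothness, they do not rule out convergence almost everywhere. In that setting, the absence of hidden confounding can be learned by the same kind of standard that is used to defend faithfulness. If hidden variables have no parents, so can the diagram that the do-calculus takes as its input.

## A Proofs

### A.1 The Idea of the Proofs of Theorems 5.3 and 5.5

Fix a balanced design and write $\rho_v=r_v-1>1$. Choose $\delta\in(0,1]$ such that $r_w\ge\rho_v+\delta$ for every arrow $v\to w$ with $v\in O$. The following conventions apply throughout.

- The index $j$ is large.
- $K$ denotes constants that may depend on the design and on a bound for the norms of the mechanisms, but not on $j$.
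- A quantity is **tiny** if it is $O(2^{-Rj})$ for every $R$, uniformly on bounded subsets of $\mathbb A$. For example, $jJh^\delta$ times any fixed power of $1/\ell$ is tiny.
- Expectations are defined on all of $\mathbb A$ as integrals against $\prod_vk_v$. Since $\int k_v\,dx_v=1$ on $\mathbb A$, vertices that are not ancestors of those in the integrand can be integrated out. Every vertex counts as its own ancestor.

Each statistic is small in *every* state that lacks the relevant causal feature, and large in *almost all* states that have it.

**Proposition A.1 (Separation).** *In almost all states, the following hold for all large $j$ and all distinct $u,v\in O$.*

1. *Both $|b(v)|/h^{\rho_v}$ and $|B(v)|/\ell^{\rho_v}$ lie in $[j^{-7},K]$.*
2. *The ratio $|c(u,v)|/h^{\rho_v}$ is at least $j^{-7}$ if $u\to v$, and at most $K\ell$ otherwise.*
3. *Suppose that $v$ is not an ancestor of $u$, and let $W$ be the set of their observed common parents. Then $\tau(\Gamma(u,v,W))/(h^{\rho_u}\ell^{\rho_v})$ is at least $j^{-7}$ if they have a hidden common parent, and at most $KJ^{-1/|V|}$ otherwise.*
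4. *Suppose that $W\subseteq O\setminus\{u,v\}$ contains no descendant of $u$. Then $|d(u,v,W)|/h^{\rho_u}$ is tiny if $W$ blocks every back-door path from $u$ to $v$, and at least $j^{-7}$ otherwise.*

*Proof of Theorems 5.3 and 5.5.* Take a state in which proposition A.1 holds. With exact expectations and large $j$, the arrow rule and the back-door rule give the right verdicts. In a semi-Markovian design, a directed path between observed vertices has no hidden vertex. So, once the arrows are right, the hidden parent rule is applied only in the situation of clause 3, and it too gives the right verdicts. In all cases the two sides of the rule differ by at least $2^{-Kj^2}=n^{-o(1)}$.

The rules use at most $K4^j$ expectations, of functions bounded by $h^{-|O|}=n^{o(1)}$. By Hoeffding's inequality and the Borel–Cantelli lemma, with probability one all the sample means are eventually within $n^{-1/4}$ of their expectations. Both sides of every rule are then within $n^{-1/5}$ of their exact values. This is eventually too little to change a verdict. □

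*Proof of Corollary 5.4.* Run the ID algorithm on the conjectured diagram, which is eventually the true one. Evaluate the resulting formula at the histogram of $X_O$ with cells of side $2^{-j}$. The observed density is continuous and positive. By Hoeffding's inequality the histogram converges to it uniformly with probability one. Integration, multiplication, and division are continuous in the uniform norm at functions bounded above and away from zero. □

### A.2 The Extra Derivative

Let $\Delta$ be the forward difference in one coordinate with step $\lambda\le1$. Three elementary facts will be used.

- (D1) $|\Delta^mf|\le K\|f\|_{C^r}\lambda^{\min(m,r)}$ for fixed $m$.
- (D2) By Leibniz's rule, $\Delta^m(f_1\cdots f_n)$ is a finite sum of products of translates of the $\Delta^{m_i}f_i$, with $\sum_i m_i=m$.
- (D3) If $\varphi$ is a contrast with step $\lambda$ and $m<2j$, then $|\int\varphi f|\le\sup|\Delta^mf|$, where the differences are taken within the support of $\varphi$. Indeed, $\int\varphi f$ is the average of $(-\Delta/2)^{2j-1}f$ over the first cell.

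Since $k_v\in C^{\rho_v}$, these give
$$\Big|\int\varphi_ik_v\,dx_v\Big|\le Kh^{\rho_v},\qquad\Big|\int\Phi_lk_v\,dx_v\Big|\le K\ell^{\rho_v}.\tag{1}$$
The second integral is a linear combination of sections of $F_v$ with total weight at most $2/\ell$. Hence
$$\Big\|\int\Phi_lk_v\,dx_v\Big\|_{C^{r_v}}\le K/\ell.\tag{2}$$

Let $R_0=\lceil\max_wr_w\rceil$ and $m_0=(|V|+1)R_0$. For $v\in O$, let $\|g\|_v$ be the $C^{\rho_v+\delta}$ norm of $g$ if $g$ depends on $x_v$, and its $C^2$ norm otherwise.

**Lemma A.2 (Extra Derivative Lemma).** *Let $v\in O$ and $N\subseteq V\setminus\{v\}$. Let $C$ be the set of children of $v$ in $N$, and put*
$$Q=\int g\prod_{w\in N}k_w\,dx_C.$$
*Then $|\Delta^{m_0}Q|\le K\|g\|_v\,h^{\rho_v+\delta}$, where $\Delta$ acts on $x_v$ with step $h$.*

*Proof.* The only factors that can depend on $x_v$ are $g$ and the $k_w$ with $w\in C$. Expand by (D2). In each term, some factor receives at least $R_0$ differences.

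If that factor is $g$, the term vanishes or is bounded as required by (D1).

If it is some $k_w$ and another factor also receives a difference, (D1) bounds the term by $K\|g\|_vh^{r_w-1}h$.

The remaining terms have the form $\int P\,\partial_w\Delta^{m_0}F_w\,dx_C$, where $P$ is continuously differentiable and $|\partial_wP|\le K\|g\|_v$. The function $\Delta^{m_0}F_w$ vanishes at $x_w=0$ and $x_w=1$, because $F_w$ is constant on those faces. Integration by parts in $x_w$ therefore bounds the term by $K\|g\|_vh^{r_w}$.

Finally, $r_w\ge\rho_v+\delta$ for all $w\in C$. □

**Lemma A.3 (Freezing Lemma).** *Let $f$ and $g$ be continuous functions on $[0,1]$ with $|f|\le1$ and $g$ 1-Lipschitz. Suppose that $|\Delta^{m_0}f|\le h^\rho$ and $|\Delta^{m_0}g|\le h^{\rho+\delta}$ for step $h$. Then*
$$\Big|\int\varphi_ifg-g(a)\int\varphi_if\Big|\le KjJh^{\rho+\delta}.$$

*Proof.* We may assume $g(a)=0$. Then $|g|\le2jJh$ on the support of $\varphi_i$. Expand $\Delta^{2m_0}(fg)$. A term in which $g$ receives at least $m_0$ differences is at most $Kh^{\rho+\delta}$. In any other term $f$ receives more than $m_0$ differences, so the term is at most $Kh^\rho\cdot jJh$. Apply (D3). □

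The two lemmas together give, uniformly in the remaining coordinates,
$$\int\varphi_i\,k_v\,Q\,dx_v=Q|_{x_v=a}\int\varphi_ik_v\,dx_v+O\big(\|g\|_v\,jJh^{\rho_v+\delta}\big).\tag{3}$$

### A.3 Almost No Cancellation

Fix a smooth function $\theta$ supported in $[-\frac12,\frac12]$, with $\theta(0)=1$, nondecreasing to the left of $0$ and nonincreasing to the right. To the contrast with step $\lambda$ and left endpoint $y$, associate the **ripple**
$$x\mapsto\lambda\sum_{m=1,3,\dots,2j-1}\theta\big((x-y)/\lambda-m\big).$$
Its $n$-th derivative is at most $K_n\lambda^{1-n}$. It rises by $\lambda$ on each even cell and falls by $\lambda$ on each odd cell. Write $\psi_i$ and $\Psi_i$ for the ripples of $\varphi_i$ and $\Phi_i$. Then
$$\varphi_i\psi_i'\ \text{ and }\ \Phi_i\Psi_i'\ \text{ are probability densities.}\tag{4}$$

Call $e_j\in\mathbb B$ ($j\ge3$) a **ripple sequence** if, for each vertex $w$, the $w$-component of $e_j$

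- is smooth and supported where $2^{-j}<x_w<2^{1-j}$;
- has $n$-th derivatives bounded by $K_n\lambda^{r_w-n}$ for all $n\ge0$, where $\lambda$ is $h$ or $\ell$.

For a bounded real sequence $(t_j)$, the pointwise sum $\sum_jt_je_j$ then lies in $\mathbb B$, and
$$\Big\|\sum_jt_je_j\Big\|\le K\sup_j|t_j|.\tag{5}$$
To see this, write $r_w=n+\alpha$. The derivatives of order at most $n$ are $O(\lambda^\alpha)$, so their series converge uniformly. The $n$-th derivatives of each term vary between $x$ and $y$ by at most $K\lambda^\alpha\min(1,|x-y|/\lambda)\le K|x-y|^\alpha$. By disjointness of supports, at most two terms contribute for any pair $x,y$.

The next lemma adapts the familiar technique of showing that generic functions saturate their regularity by adding small oscillations (see, for example, Fraysse and Jaffard 2006).

**Lemma A.4 (No Cancellation Lemma).** *Let $(e_j)$ be a ripple sequence, let $T_j:\mathbb A\to[0,\infty)$ be continuous, and let $\mathcal S'\subseteq\mathcal S$ be an open set containing almost all states. Suppose that:*

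- *(i) $T_j(s+\sum_it_ie_i)=T_j(s+t_je_j)$ for all $s\in\mathbb A$ and all bounded $(t_i)$;*
- *(ii) on each bounded set, the $T_j$ are Lipschitz uniformly in large $j$;*
- *(iii) each $s\in\mathcal S'$ has a constant $c_s>0$ such that, for all large $j$ and all $\gamma\in(0,1]$, any three reals at mutual distances at least $\gamma$ include a $t$ with $T_j(s+te_j)\ge c_s\gamma^2$.*

*Then, in almost all states, $T_j(s)\ge j^{-7}$ for all large $j$.*

*Proof.* By (ii), the set of states with $\liminf_jT_j>0$ is open. Given $s\in\mathcal S'$ and a small $\gamma$, use (iii) to choose $t_j\in\{0,\gamma,2\gamma\}$ with $T_j(s+t_je_j)\ge c_s\gamma^2$ for all large $j$. By (i) and (5), $s+\sum_jt_je_j$ belongs to that open set and is within $K\gamma$ of $s$. So the open set is dense, and the exceptions are nowhere dense.

For shyness, let $E$ be the Borel set of $s\in\mathcal S'$ with $T_j(s)<j^{-7}$ infinitely often. Let $\mu$ be the law of $\sum_jt_je_j$, where the $t_j$ are independent and uniform on $[0,j^{-2}]$. By (5), $\mu$ has compact support.

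Fix $s_0\in\mathbb A$. If no point $s_0+\sum_jt_je_j$ lies in $\mathcal S'$, there is nothing to prove. Otherwise fix one such point $s$, with coefficients $t_j^\circ$. By (i),
$$T_j\Big(s_0+\sum_it_ie_i\Big)=T_j\big(s+(t_j-t_j^\circ)e_j\big).$$
Put $\gamma_j=(j^{-7}/c_s)^{1/2}$. By (iii), for large $j$ the values of $t_j$ that make this smaller than $j^{-7}$ include no three at mutual distances at least $\gamma_j$. So they have Lebesgue measure at most $2\gamma_j$, and probability at most $2\gamma_jj^2=O(j^{-3/2})$. By Borel–Cantelli, $\mu\{e:s_0+e\in E\}=0$. □

Three remarks will shorten the applications.

First, (i) will always hold. Whenever the mechanism of $w$ is perturbed, the $j$-th statistic involves $k_w$ only at points with $2^{-j}\le x_w\le2^{1-j}$.

Second, each expectation is affine in each mechanism separately. A family of such maps, with values in normed spaces, that is uniformly bounded on bounded subsets of $\mathbb A$ is also uniformly Lipschitz on them. For changing one mechanism by $\varepsilon e$, with $\|e\|=1$, changes the value by $\varepsilon$ times a difference of two values on a slightly larger set. So (ii) will follow from upper bounds.

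Third, (iii) holds if $T_j(s+te_j)$ is the absolute value of an affine function of $t$ whose slope is bounded away from zero for large $j$.

### A.4 Proofs for Arrows

*Proof of Proposition A.1, clause 1.* Among the ancestors of $v$, only $v$ has a factor depending on $x_v$. So (1) gives the upper bounds on $\mathbb A$. Adding $th^{\rho_v}\psi_1(x_v)$ to $F_v$ increases $b(v)/h^{\rho_v}$ by exactly $t$, by (4). Lemma A.4, with $\mathcal S'=\mathcal S$, gives the lower bound. For $B(v)$, use $\ell^{\rho_v}\Psi_1(x_v)$. □

In the next two proofs, $N$ is the set of ancestors of $u$ or $v$ other than $u$ and $v$ themselves, and $q=\prod_{w\in N}k_w$.

*Proof of clause 2.* There are three cases.

Case (i): $u$ is not an ancestor of $v$. Then neither $q$ nor $k_v$ depends on $x_u$. Integrating over $x_u$ produces $g=\int\Phi_1k_u\,dx_u$, and $|g|\le K\ell^{\rho_u}\le K\ell$ by (1). If $g$ depends on $x_v$, then $v\to u$, so $r_u\ge\rho_v+\delta$. In either case (2) gives $\|g\|_v\le K/\ell$. By (3) and (1), $|c(u,v)|/h^{\rho_v}$ is at most $K\ell$ plus a tiny quantity.

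Case (ii): $u$ is an ancestor of $v$ but not a parent. Then $qk_u$ does not depend on $x_v$, and $k_v$ does not depend on $x_u$. The integral of $\varphi_1k_v$ over $x_v$ is $O(h^{\rho_v})$. The integral of $\Phi_1qk_u$ over $x_u$ is $O(\ell)$, by (D3) with $m=1$. So $|c(u,v)|\le K\ell h^{\rho_v}$.

Case (iii): $u\to v$. Again $qk_u$ does not depend on $x_v$, so $|c(u,v)|\le Kh^{\rho_v}$ on $\mathbb A$. Perturb $F_v$ by the ripple sequence $h^{\rho_v}\psi_1(x_v)\Psi_1'(x_u)$. The slope of $c(u,v)/h^{\rho_v}$ is
$$\int(\Phi_1\Psi_1')(x_u)\,(\varphi_1\psi_1')(x_v)\;q\,k_u\,dx.$$
By (4) this is at least $\min qk_u$, which is positive in every state. Apply lemma A.4. □

### A.5 Proof for Hidden Parents

Write $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values. By the Eckart–Young–Mirsky theorem, the sum of all but the $m$ largest singular values is the nuclear distance to the matrices of rank at most $m$.

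*Proof of clause 3.* Put $\tilde\Gamma=\Gamma(u,v,W)/(h^{\rho_u}\ell^{\rho_v})$ and
$$\alpha_i=h^{-\rho_u}\int\varphi_ik_u\,dx_u,\qquad\beta_l=\ell^{-\rho_v}\int\Phi_lk_v\,dx_v.$$
These are functions of $x_{\mathrm{pa}(u)}$ and $x_{\mathrm{pa}(v)}$ respectively, bounded by $K$.

Since $v$ is not an ancestor of $u$, neither $q$ nor $k_u$ depends on $x_v$. Integrate over $x_v$, and then apply (3) at the vertex $u$ with $g=\beta_l$. This is legitimate because $W$ contains no child of $u$, and $\|\beta_l\|_u\le K\ell^{-r_v}$ by (2) and balance. By the same bound, setting $x_W=0$ in $\beta_l$ makes a tiny change on the support of $\kappa_W$. Let $\beta_l^\circ$ be $\beta_l$ at $x_u=a$ and $x_W=0$, and let $q^\circ$ be $q$ at $x_u=a$. Then, uniformly in $i$ and $l$,
$$\tilde\Gamma_{il}=\int\alpha_i\,\beta_l^\circ\,q^\circ\,\kappa_W\,dx_N+\text{tiny}.\tag{6}$$
At each point, the matrix $(\alpha_i\beta_l^\circ)$ has rank at most one and nuclear norm at most $KJ$. A $J\times J$ matrix with uniformly tiny entries has tiny nuclear norm. So $\|\tilde\Gamma\|_*\le KJ$ on $\mathbb A$, and $T_j=\tau(\tilde\Gamma)$ satisfies condition (ii) of lemma A.4.

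Case (i): $u$ and $v$ have no hidden common parent. Then $Z=\mathrm{pa}(v)\setminus(W\cup\{u\})$ is disjoint from $\mathrm{pa}(u)$. So $\beta_l^\circ$ depends only on $x_Z$, while $\alpha_i\kappa_W$ does not depend on $x_Z$.

Partition $[0,1]^Z$ into cubes of side $1/m$, where $m=\lfloor(J/8)^{1/|V|}\rfloor$. In $q^\circ$, replace $x_Z$ by a corner of the cube containing it. This changes $q^\circ$ by at most $K/m$, and hence changes the matrix of integrals in (6) by at most $KJ/m$ in nuclear norm. After the replacement, each cube contributes the product of a number depending on $i$ and a number depending on $l$. The resulting matrix has rank at most $m^{|Z|}\le J/8$. Therefore $\tau(\tilde\Gamma)\le KJ^{-1/|V|}$.

Case (ii): $z$ is a hidden common parent. Let $e_j$ have the components
$$h^{\rho_u}\sum_{i=1}^J\psi_i(x_u)\cos(2\pi ix_z)\ \text{ at }u,\qquad\ell^{\rho_v}\sum_{l=1}^J\Psi_l(x_v)\cos(2\pi lx_z)\ \text{ at }v,$$
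and zero elsewhere. The summands have disjoint supports and $J\le1/\ell\le1/h$, so this is a ripple sequence.

Fix a state $s$. Along $s+te_j$ we have $\tilde\Gamma(t)=\Gamma_0+t\Gamma_1+t^2\Gamma_2$. By (4) and the Lipschitz continuity of $q$,
$$(\Gamma_2)_{il}=\int_0^1\cos(2\pi ix_z)\cos(2\pi lx_z)\,\omega(x_z)\,dx_z+\text{tiny},\qquad\omega=\int q^\circ\kappa_W\,dx_{N\setminus\{z\}}.$$
Here $\omega\ge q_0$, where $q_0=\min q>0$. By orthogonality of the cosines, the Gram matrix on the right is at least $q_0/2$ times the identity. So every singular value of $\Gamma_2$ is at least $q_0/4$ for large $j$.

Let $t_1,t_2,t_3$ be at mutual distances at least $\gamma$. By the formula for second divided differences, $\Gamma_2$ is a linear combination of the three matrices $\tilde\Gamma(t_m)$, with coefficients at most $\gamma^{-2}$ in absolute value. Replacing each by a nearest matrix of rank at most $J/8$ gives a matrix of rank at most $3J/8$. Hence
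$$\frac{5J}{8}\cdot\frac{q_0}{4}\le\gamma^{-2}J\sum_{m=1}^3\tau\big(\tilde\Gamma(t_m)\big).$$
This is condition (iii) of lemma A.4, with $\mathcal S'=\mathcal S$. The lemma gives the lower bound. □

### A.6 Proof for Back-Door Paths

*Proof of clause 4.* Write $\rho=\rho_u$, and put
$$E_1(f)=\mathbb E[f(X_u)X_v\kappa_W],\qquad E_0(f)=\mathbb E[f(X_u)\kappa_W].$$
Then $d=E_1(\varphi_1)E_0(|\varphi_2|)-E_1(|\varphi_2|)E_0(\varphi_1)$.

No child of $u$ is in $W$. So (3), applied at $u$ with $N=V\setminus\{u\}$ and $g=x_v$ or $g=1$, shows that $E_1(\varphi_1)$ and $E_0(\varphi_1)$ are $O(h^\rho)$ on $\mathbb A$. The other two expectations are bounded. Thus $d/h^\rho$ is a difference of products of functions that are uniformly bounded and uniformly Lipschitz on bounded sets. So $T_j=|d|/h^\rho$ satisfies condition (ii) of lemma A.4.

Case (i): $W$ blocks every back-door path. By the second rule of the do-calculus (Pearl 2009, theorem 3.4.1), conditioning on $X_u$ and intervening on $X_u$ then give the same law of $X_v$ given $X_W$. Intervening on $X_u$ does not change the law of $X_W$. So the regression function is
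$$\eta(x_u,x_W)=\mathbb E[X_v\mid x_u,x_W]=\frac1{p(x_W)}\int x_v\prod_{w\ne u}k_w\;dx_{V\setminus(W\cup\{u\})}.$$
It is Lipschitz, and lemma A.2 gives $|\Delta^{m_0}\eta|\le Kh^{\rho+\delta}$ in the coordinate $x_u$. In this case the constants may also depend on $\min p(x_W)$, which is positive in each state.

Among the ancestors of $W\cup\{u\}$, only $u$ has a factor depending on $x_u$. So $|\Delta^{m_0}p(x_u,x_W)|\le Kh^\rho$. Put $\eta_0=\eta(a,0)$. Apply lemma A.3 for each $x_W$, and note that $|\eta(a,x_W)-\eta_0|\le Kh$ on the support of $\kappa_W$. This gives
$$E_1(\varphi_1)=\eta_0E_0(\varphi_1)+O(jJh^{\rho+\delta}).$$
By Lipschitz continuity, $E_1(|\varphi_2|)=\eta_0E_0(|\varphi_2|)+O(jh)$. The terms containing $\eta_0$ cancel in $d$, so $d/h^\rho$ is tiny.

Case (ii): some back-door path $u\leftarrow z\cdots v$ is unblocked, where $z=v$ is possible. Perturb $F_u$ by the ripple sequence $h^\rho\psi_1(x_u)x_z$. This leaves $E_0(|\varphi_2|)$ and $E_1(|\varphi_2|)$ unchanged, so $d/h^\rho$ is affine in $t$. As $j\to\infty$, the densities $\varphi_1\psi_1'$, $|\varphi_2|$, and $\kappa_W$ concentrate at zero. So the slope converges to
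$$\Lambda(s)=\langle x_zx_v\rangle\langle k_u\rangle-\langle x_vk_u\rangle\langle x_z\rangle,$$
where
$$\langle f\rangle=\int f\prod_{w\ne u}k_w\;dx_{V\setminus(W\cup\{u\})}\quad\text{at }x_u=0,\ x_W=0.$$

The function $\Lambda$ is a continuous polynomial on $\mathbb A$. Suppose that it is not identically zero, and choose a direction in which its top homogeneous part is nonzero. Every line in that direction meets the closed set $\{\Lambda=0\}$ in finitely many points, so that set is shy and nowhere dense. Lemma A.4, with $\mathcal S'=\{s\in\mathcal S:\Lambda(s)\ne0\}$, then finishes the proof.

It remains to find a point of $\mathbb A$ where $\Lambda\ne0$. If $z=v$, take every $k_w\equiv1$. Then $\Lambda=1/12$.

Suppose $z\ne v$. Since $W$ contains no descendant of $u$, the rest of the path is unblocked by $W$ in the graph $G-u$. We use the completeness of d-separation for binary variables: if two vertices are joined by a path unblocked by $W$, then some binary Bayesian network on the graph makes them dependent given some value of $W$ (Meek 1995; see Boeken, Forré, and Mooij 2026, proof of lemma 2, for the reference to the corrected proof). Take such a network on $G-u$, with law $P$, and relabel values so that the relevant value of $W$ is zero.

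Extend its conditional probability tables $P_w$ to functions on the cube that are affine in each argument. Choose smooth $\sigma_m:[0,1]\to[0,1]$ with $\int\sigma_m=\frac12$, converging pointwise off $\frac12$ to the indicator of $(\frac12,1]$. Put $k_u\equiv1$ and, for $w\ne u$,
$$k_w(x)=2P_w\big(\sigma_m(x_w)\mid\sigma_m(x_{\mathrm{pa}(w)\setminus\{u\}})\big),$$
with $\sigma_m$ applied coordinatewise. Each $k_w$ is smooth and integrates to one in $x_w$, so this defines a point of $\mathbb A$. By bounded convergence, $\Lambda$ tends to $\frac14\big(2^{|W|}P(W=0)\big)^2$ times the conditional covariance of the binary variables $z$ and $v$ given $W=0$. This limit is nonzero. □

### A.7 Proof of Proposition 6.2

The argument is a statistical version of Lin's forcing argument, of the kind used by Kelly and Mayo-Wilson (2010).

*Proof.* Let $G_1$ have the single arrow $u\to v$ and $G_2$ the single arrow $v\to u$, with no hidden vertices and all orders equal to 3. Each problem allows both designs and gives them different answers, say $H_1$ and $H_2$. Both designs generate the uniform law, so no method converges everywhere.

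Every law of either design has the form $p(x_u,x_v)\prod_{w\ne u,v}k_w(x_w)$. It is a limit in total variation of laws of the same form with smooth positive factors, and those laws belong to both designs.

Suppose that $M$ converges almost everywhere. Its domain of convergence is dense in each design. So each law of either design is a total variation limit of laws of $G_1$-states where $M$ converges, and also of laws of $G_2$-states where $M$ converges.

Fix $\alpha<1$ and write $M_n$ for the output at sample size $n$. In a $G_1$-state where $M$ converges, choose $n$ with $\Pr(M_n=H_1)>\alpha$. Probabilities of events that involve finitely many observations are continuous in total variation. So this inequality also holds in some $G_2$-state where $M$ converges. In that state choose $n'>n$ with
$$\Pr(M_n=H_1\text{ and }M_{n'}=H_2)>\alpha.$$
By continuity again, this holds in some $G_1$-state. There $H_1$ is true, so $M$ is not stable at level $\alpha$. □

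## B Examples, Discussions, and Open Questions

### B.1 Sensitivity to the Space of Mechanisms

The theorems depend on imposing finite smoothness on conditional distribution functions and on measuring perturbations in the corresponding norm.

**Proposition B.1.** *Make any one of the following changes:*

1. *take $C^\infty$ mechanisms, with the $C^\infty$ topology;*
2. *require that the densities $k_v$ lie in one common space $C^\rho$, and use that norm;*
3. *keep the states, but use the total variation topology on their laws.*

*Then, for each of the three problems, no method converges to the truth outside a nowhere dense set in every design.*

*Proof.* Identify the states of $G_1$ and $G_2$ from appendix A.7 with their laws. Under change 1 or 2, the two state spaces are the same topological space, since multiplication, differentiation (for change 1), integration, and division by positive functions are continuous. Under change 3, the smooth laws form a common dense subspace. In each case, a dense open subset of one space meets every dense open subset of the other. No method converges to two answers on one law. □

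Accordingly, the theorems promise nothing in a particular state with infinitely smooth mechanisms. Nor does a shy set have to be null under a particular prior.

### B.2 Balance Is Sharp

**Proposition B.2.** *Let $O=\{u,v\}$ and $r_v\le r_u-1$. Let $G$ be $u\to v$, and let $G'$ add a hidden common parent $z$, of any order. No method gives the right verdict on confounding, in the limit, on dense open sets of states of both designs.*

*Proof.* Send a $G'$-state $s=(F_z,F_u,F_v)$ to $\pi(s)=(\bar F_u,\bar F_v)$, where
$$\bar F_u=\int F_uk_z\,dx_z,\qquad\bar F_v=\frac{\int F_vk_uk_z\,dx_z}{\int k_uk_z\,dx_z}.$$
Since $k_u\in C^{r_u-1}\subseteq C^{r_v}$, this is a $G$-state that depends continuously on $s$. It has the same observed law as $s$.

The map $\pi$ is open. Given a $G$-state $(f_u,f_v)$ near $\pi(s)$, put $F_u^*=F_u+f_u-\bar F_u$. Let $\bar F_v^*$ be the second component of $\pi(F_z,F_u^*,F_v)$, and put $F_v^*=F_v+f_v-\bar F_v^*$. Then $(F_z,F_u^*,F_v^*)$ is a state near $s$, and $\pi$ sends it to $(f_u,f_v)$.

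So the image of a nonempty open set of $G'$-states meets every dense open set of $G$-states. On a law in the intersection, the method would have to converge to both verdicts. □

### B.3 Open Questions

The restriction to parentless hidden variables in theorem 5.3 is substantive. Eliminating a hidden mediator can turn a typical state of a larger design into an exceptional state of a smaller one.

> (*Open Questions*) With hidden variables in any arrangement, exactly which features of the graph can be learned almost everywhere? In semi-Markovian designs, can one hidden parent of three variables be distinguished almost everywhere from three hidden parents of the pairs? Can the methods be improved to achieve Lin's remaining mode, convergence on a maximal domain?
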